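\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\T}{\intercal}
\newcommand{\barf}{\bar f}
\newcommand{\eb}{\epsilon_\bullet}
\newcommand{\topt}{\theta^{\mathsf{opt}}}

\title{A Short Proof of Global Convergence and Acceleration\\
for Single Observation Gradient Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauand and Meyn showed that single-observation SPSA converges from every initial condition when its exploration gain grows with the estimate, and that zig-zag exploration lowers its asymptotic variance from order $\eb^{-2}$ to order $\eb^2$, where $\eb$ is the scale of the gain. This note gives a short, self-contained proof of both results. Boundedness, almost sure convergence and the mean-square rate all follow from one scalar recursion, and the variance then follows from a summation by parts. No ODE approximation, Poisson equation, Markov chain theory or martingale limit theorem is used. Two examples show that the original boundedness claim needs a small gain and an objective that is bounded below.
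\end{abstract}

\tableofcontents

\section{Introduction}

The problem considered in this note is to locate a minimizer $\topt$ of a function $\Gamma\colon\R^d\to\R$, using one evaluation of $\Gamma$ per iteration. Spall's single-observation form of simultaneous perturbation stochastic approximation (1SPSA) \cite{spall}, as modified by Lauand and Meyn \cite{LM25}, is the recursion
\begin{equation}\label{e:SA}
\theta_{n+1}=\theta_n+\alpha_{n+1}f(\theta_n,\xi_{n+1}),
\qquad
f(\theta,\xi):=-\frac{\xi}{\epsilon(\theta)}\,\Gamma\bigl(\theta+\epsilon(\theta)\xi\bigr).
\end{equation}
Here $\{\alpha_n\}$ is the step-size sequence and $\{\xi_n\}$ is the exploration sequence. The exploration gain is $\epsilon(\theta)=\eb s(\theta)$, with $\eb>0$ and
\begin{equation}\label{e:gain}
s(\theta)=\sqrt{1+\|\theta-\theta^{\mathsf{ctr}}\|^2/\sigma_p^2}
\qquad\text{or}\qquad
s(\theta)=\sqrt{1+\Gamma(\theta)-\Gamma^-},
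\end{equation}
for fixed $\theta^{\mathsf{ctr}}\in\R^d$, $\sigma_p>0$ and $\Gamma^-\le\inf\Gamma$.

There are two main results in \cite{LM25}. The first is that the estimates are ultimately bounded, and converge to a root $\theta^*$ of $\barf(\theta):=\E[f(\theta,\xi_1)]$ lying within $O(\eb^2)$ of $\topt$. The second concerns the empirical target bias
\[
\beta_N:=\frac1N\sum_{n=0}^{N-1}\barf(\theta_n).
\]
Its scaled variance is in general of order $\eb^{-2}$ with i.i.d.\ exploration, and is $O(\eb^2)$ with zig-zag exploration.

\head{Approach to analysis:}
With either kind of exploration, $\xi_{n+1}$ is independent of $\theta_{n-1}$. We therefore take a Lyapunov function $V$ and expand both $V(\theta_n)$ and $V(\theta_{n+1})$ about $\theta_{n-1}$. For $w_n=\E[V(\theta_n)^2]$ and large $n$ this gives
\begin{equation}\label{e:rec}
w_{n+1}\le(1-\kappa\alpha_{n+1})w_n+K\alpha_{n+1}^3
\end{equation}
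with $\kappa>0$, and hence $w_n=O(\alpha_n^2)$. The reason for squaring $V$ is that this bound is summable, so it yields almost sure convergence together with the rate.

\head{Contributions:}
The contribution is the proof, which has three parts.

\head{$\bullet$} Two Lyapunov functions are read off from the objective. Flattening $\Gamma$ below a fixed level gives one for boundedness. Translating $\Gamma$ so that its minimum falls at $\theta^*$ gives one for convergence.

\head{$\bullet$} The recursion \eqref{e:rec}, applied to these two functions, proves the stability and convergence claims of \cite[Prop.~2.1]{LM25}.

\head{$\bullet$} A summation by parts then identifies the limit of $N\Cov(\beta_N)$, from which \cite[Prop.~2.2]{LM25} follows. The recursion is never linearized, and no restriction on the initial step-size is needed.

\head{Commentary:}
One assertion has to be corrected. The boundedness claim in \cite[Prop.~2.1]{LM25} is printed with no restriction on $\eb$, and under assumptions that allow $\inf\Gamma=-\infty$, although the surrounding text takes a minimizer for granted. Section~\ref{s:ex} shows that the claim fails on each count. We prove it for small $\eb$ and $\Gamma$ bounded below, which is also the setting of the sequel \cite{LM26}. Every other assertion of the two propositions is proved under the original hypotheses.

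\head{Literature Review:}
The proofs in \cite{LM25} appeal to Theorems~4 and~5 of Borkar et al.\ \cite{BCDKM}. Those theorems rest on the ODE@$\infty$, the drift condition (DV3), Poisson's equation and a functional central limit theorem.

The closest work is the sequel \cite{LM26}. It allows uniformly ergodic Markovian exploration and a wider range of step-sizes, and contains further results on bias and filtering; these extensions are not reproved here. As described in its Section~I, it treats memory in the exploration through Poisson's equation and the M\'etivier--Priouret decomposition, and builds on \cite{BCDKM} and related general theory. In the present note, Proposition~\ref{t:moment} and Lemma~\ref{t:var} take the place of all of this, by exploiting the fact that the exploration in \cite{LM25} has only one step of memory. The representation \eqref{e:f} and the telescoping argument for zig-zag exploration come from \cite{LM25}. A contraction argument for $\theta^*$, the splitting \eqref{e:split} and the fourth-moment rate appear in \cite{LM26}, where the Lyapunov function is $\Gamma$ minus its tangent plane at $\theta^*$.

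The remaining ingredients also have precedents. Lyapunov arguments that bypass the ODE method are found in \cite{RS,vid}. Comparison with an earlier iterate is a standard way to handle dependent noise \cite{BRS,SY}; see the survey \cite[\S4.1]{CM}. Recursions such as \eqref{e:rec} go back to Chung \cite{chung}, and summing fourth moments is Cantelli's proof of the strong law. Summation by parts is familiar from the analysis of averaging \cite{PJ,BM}.

\section{Main Results}

\subsection{Preliminaries}

\head{Assumptions:}
These are the assumptions of \cite{LM25}, with the same labels. The gain is either of those in \eqref{e:gain}, and $\theta_0\in\R^d$ is deterministic.

\head{(A1)} $\alpha_n=\min\{\alpha_0,n^{-\rho}\}$ for $n\ge1$, where $\alpha_0>0$ and $1/2<\rho<1$.

\head{(A2)} $\Gamma$ is $C^2$, and both $\nabla\Gamma$ and $\nabla^2\Gamma$ are Lipschitz on $\R^d$. For some $\delta>0$ we have $\|\nabla\Gamma(\theta)\|\ge\delta\|\theta\|$ whenever $\|\theta\|\ge1/\delta$.

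\head{(A3)} The random vectors $W_0,W_1,\dots$ are i.i.d.\ and bounded, with zero mean, positive definite covariance, and $\E[W_0^iW_0^jW_0^k]=0$ for all $i,j,k$. The exploration is one of
\[
\textbf{(A3i) i.i.d.:}\ \ \xi_n=W_n,
\qquad
\textbf{(A3ii) zig-zag:}\ \ \xi_n=\varsigma(W_n-W_{n-1}),\quad \varsigma>0.
\]

\head{(A4)} The flow $\dot x=-\nabla\Gamma(x)$ has a single stationary point $\topt$, which is globally exponentially stable, and $H:=\nabla^2\Gamma(\topt)$ is positive definite.

\smallskip
In \cite{LM25} the last condition is misprinted with $\nabla\Gamma$ for $\nabla^2\Gamma$. It is in any case automatic, because a $C^1$ vector field has a Hurwitz Jacobian at an exponentially stable equilibrium \cite[Ch.~4]{khalil}. Since $\Gamma$ decreases along the flow, (A4) implies $\Gamma\ge\Gamma(\topt)$. In particular, $\Gamma$ is bounded below under (A4).

\head{Notation:}
For a random vector $X$ we write $\|X\|_2=(\E\|X\|^2)^{1/2}$. Inside an expectation, $\xi$ has the common law of the $\xi_n$. In both cases of (A3) it is bounded, $\Sigma_\xi:=\E[\xi\xi^\T]$ is positive definite, and its first and third moments vanish (by symmetry in the zig-zag case).

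The positive constants $c,C$ depend only on $\Gamma$, $s$ and the law of the exploration. The constant $K$ may also depend on $\eb$, $\alpha_0$, $\rho$ and $\theta_0$. All three are deterministic and may change from line to line. ``Small $\eb$'' means $0<\eb\le\eb^0$, where $\eb^0\le1$ depends on the same data as $c$ and $C$.

\subsection{Guarantees for 1SPSA}

\head{Stabilization.}
Both propositions below are proved in Appendix~\ref{s:proofs}.

\begin{proposition}\label{t:conv}
Suppose that (A1)--(A3) hold and $\Gamma$ is bounded below. There is a constant $b_\Theta$ such that, for small $\eb$ and every $\theta_0\in\R^d$,
\begin{equation}\label{e:bdd}
\limsup_{n\to\infty}\|\theta_n\|\le b_\Theta\qquad\text{almost surely.}
\end{equation}
Under (A1)--(A4) the following also hold for small $\eb$.
\begin{itemize}
\item[\rm(i)] $\barf$ has exactly one root $\theta^*$. From every initial condition, $\theta_n\to\theta^*$ almost surely and in mean square. In fact $\E\|\theta_n-\theta^*\|^4\le K\alpha_n^2$.
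\item[\rm(ii)] $\|\barf(\topt)\|\le C\eb^2$ and $\|\theta^*-\topt\|\le C\eb^2$.
\end{itemize}
\end{proposition}

At $\eb=0$, where $\barf$ extends by continuity to $-\Sigma_\xi\nabla\Gamma$, part (ii) is trivial.

\head{Acceleration.}
The second result holds for every $\alpha_0>0$.

\begin{proposition}\label{t:cov}
Suppose that (A1)--(A4) hold. There are $b_0,b_1\in(0,\infty)$ such that, for small $\eb$ and every $\theta_0$, the limit $\Sigma_\Delta:=\lim_{N\to\infty}N\Cov(\beta_N)$ exists and satisfies
\begin{itemize}
\item[\rm(i)] $\trace\Sigma_\Delta\ge b_0\,\Gamma(\theta^*)^2/\eb^2$ under (A3i);
\item[\rm(ii)] $\trace\Sigma_\Delta\le b_1\,\eb^2$ under (A3ii).
\end{itemize}
\end{proposition}

\section{Examples}\label{s:ex}

This section shows that neither of the two conditions attached to \eqref{e:bdd} can be dropped. It is not used in the proofs of the main results.

\head{Setup:}
Let $d=1$, let the $\xi_n$ be i.i.d.\ and uniform on $\{-1,1\}$, and let $s(\theta)=\sqrt{1+\theta^2}$. Then
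\[
\barf(\theta)=\frac{\Gamma(\theta-\epsilon(\theta))-\Gamma(\theta+\epsilon(\theta))}{2\epsilon(\theta)} .
\]

\noindent(a) \emph{No lower bound.} The function $\Gamma(\theta)=-\theta^2$ satisfies (A2), and $\barf(\theta)=2\theta$ for every $\eb>0$.

\smallskip\noindent(b) \emph{Large gain.} Let $\Gamma(0)=\Gamma'(0)=0$, with $\Gamma''$ equal to $26$ on $(-\infty,-1]$, equal to $2$ on $[0,\infty)$, and affine on $[-1,0]$. This strongly convex function satisfies (A2) and (A4). For $\eb=2$ we have $\barf(\theta)/\theta\to(13-9)/4=1$ as $\theta\to+\infty$. With $\Gamma^-=0$ the two gains in \eqref{e:gain} agree on $[0,\infty)$, so the example covers both.

\head{Results:}
In each case there are $x_0\ge1$ and $B<\infty$ such that $\barf(\theta)\ge0$ and $|f(\theta,\pm1)|\le B\theta$ for $\theta\ge x_0$. Choose $\alpha_0$ so small that $B^2\sum_{n\ge1}\alpha_n^2\le1/8$. Given $\theta_0\ge ex_0$, let $\tau$ be the first $n$ with $\theta_n<\theta_0/e$. Put $X_{n+1}=\alpha_{n+1}f(\theta_n,\xi_{n+1})/\theta_n$ for $n<\tau$, and $X_{n+1}=0$ otherwise.

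Then $|X_n|\le B\alpha_n\le1/2$, and $X_n$ has nonnegative conditional mean given the past. Let $M_n$ be the martingale obtained from $\sum_{k\le n}X_k$ by subtracting these means. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log(\theta_{n\wedge\tau}/\theta_0)\ge M_n-\tfrac18,
\qquad \E[M_n^2]\le\tfrac18 .
\]
The maximal inequality $\Prob(\sup_n|M_n|>r)\le r^{-2}\sup_n\E[M_n^2]$, with $r=1/2$, now gives $\Prob(\tau=\infty)\ge1/2$. Thus $\inf_n\theta_n\ge\theta_0/e$ with probability at least $1/2$. As $\theta_0$ can be arbitrarily large, no constant $b_\Theta$ satisfies \eqref{e:bdd}.

\section{Conclusions}

The convergence and variance results of \cite{LM25} follow from three facts: the update is Lipschitz, the objective supplies a Lyapunov function, and $\xi_{n+1}$ is independent of $\theta_{n-1}$. The last fact fails for general Markovian exploration, for which we refer to \cite{LM26}.

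\appendix
\section{Technical Proofs}

Throughout, (A1)--(A3) hold, $\Gamma$ is bounded below, and $\eb\le1$. Two observations are used repeatedly. First, $\theta_k$ and $\xi_k$ are functions of $W_0,\dots,W_k$, while $\xi_{n+1}$ is a function of $W_n,W_{n+1}$. Hence
\begin{equation}\label{e:ind}
\xi_{n+1}\text{ is independent of }\{\theta_k,\xi_k:k\le n-1\}.
\end{equation}
Second, if $F$ is bounded below and $\nabla F$ is $L$-Lipschitz, then
\begin{equation}\label{e:desc}
\|\nabla F(\theta)\|^2\le2L\,\bigl(F(\theta)-\inf F\bigr),
\end{equation}
because Taylor's formula gives $F(\theta-\nabla F(\theta)/L)\le F(\theta)-\|\nabla F(\theta)\|^2/(2L)$.

\subsection{Lipschitz continuity}

The fundamental theorem of calculus and $\E[\xi]=0$ give
\begin{align}
f(\theta,\xi)&=-\xi\,\frac{\Gamma(\theta)}{\epsilon(\theta)}
-\xi\xi^\T\!\int_0^1\nabla\Gamma\bigl(\theta+t\epsilon(\theta)\xi\bigr)\,dt,
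\label{e:f}\\
\barf(\theta)&=-\E\Bigl[\xi\xi^\T\!\int_0^1\nabla\Gamma\bigl(\theta+t\epsilon(\theta)\xi\bigr)\,dt\Bigr].
\label{e:barf}
\end{align}

\begin{lemma}\label{t:lip}
We have $\|\nabla s\|\le C$ and $c(1+\|\theta\|)\le s(\theta)\le C(1+\|\theta\|)$. Uniformly over the possible values of $\xi$,
\[
\|f(\theta,\xi)-f(\theta',\xi)\|\le K\|\theta-\theta'\|,
\qquad
\|f(\theta,\xi)\|\le K(1+\|\theta\|).
\]
\end{lemma}

\begin{proof}
The bounds on $s$ are clear for the first gain. For the second, \eqref{e:desc} gives $s^2\ge1+c\|\nabla\Gamma\|^2$. So $\nabla s=\nabla\Gamma/(2s)$ is bounded, which gives the upper bound on $s$, and (A2) gives the lower bound.

It follows that $\|\nabla\Gamma\|\le Cs$ and $|\Gamma|\le Cs^2$, so $\nabla(\Gamma/s)=\nabla\Gamma/s-\Gamma\nabla s/s^2$ is bounded. Thus the first term of \eqref{e:f} is Lipschitz in $\theta$. So is the second, since $\nabla\Gamma$ and $\epsilon$ are. Finally, $f(0,\xi)$ is bounded.
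\end{proof}

\subsection{Stability of the mean flow}

Call $V\colon\R^d\to[0,\infty)$ a \emph{Lyapunov function} if $\nabla V$ is Lipschitz and, for all $\theta$,
\begin{equation}\label{e:V}
\|\theta\|^2\le C\bigl(1+V(\theta)\bigr),
\qquad
\nabla V(\theta)^\T\barf(\theta)\le-cV(\theta).
\end{equation}

\begin{lemma}\label{t:V1}
For small $\eb$ a Lyapunov function exists.
\end{lemma}

\begin{proof}
By \eqref{e:barf}, $\|\barf(\theta)+\Sigma_\xi\nabla\Gamma(\theta)\|\le C\eb(1+\|\theta\|)$. If $\|\theta\|\ge1/\delta$, then $1+\|\theta\|\le C\|\nabla\Gamma(\theta)\|$ by (A2). So for such $\theta$ and small $\eb$,
\[
\nabla\Gamma^\T\barf\le-c\|\nabla\Gamma\|^2\le-c\,|\Gamma| .
\]
Choose $R\ge0$ with $\Gamma\le R$ on $\{\|\theta\|\le1/\delta\}$, and set $V=\phi(\Gamma-R)$, where $\phi(t)=0$ for $t\le0$ and $\phi'(t)=\min\{t,1\}$ for $t\ge0$.

By \eqref{e:desc} and (A2), $\Gamma(\theta)\ge c\|\theta\|^2-C$, which gives the first bound in \eqref{e:V}. The gradient $\nabla V=\phi'(\Gamma-R)\nabla\Gamma$ is locally Lipschitz and equals $\nabla\Gamma$ outside a compact set, so it is Lipschitz. Where $\Gamma\le R$, both $V$ and $\nabla V$ vanish. Where $\Gamma>R$, the convexity inequality $t\phi'(t)\ge\phi(t)$ gives
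$\nabla V^\T\barf\le-c(\Gamma-R)\phi'(\Gamma-R)\le-cV$.
\end{proof}

Whenever (A4) is assumed, we place the origin at $\topt$; this only changes constants. Then
\begin{equation}\label{e:quad}
\|\nabla\Gamma(x)\|\ge c\|x\|,
\qquad
c\|x\|^2\le\Gamma(x)-\Gamma(0)\le C\|x\|^2,
\qquad x\in\R^d .
\end{equation}
The first bound holds near $0$ because $H$ is invertible, near infinity by (A2), and on the compact region in between because $\nabla\Gamma$ does not vanish there. The second follows from the first and \eqref{e:desc}, and the third from Taylor's formula.

\begin{lemma}\label{t:V2}
Suppose that (A4) holds and $\eb$ is small. Then $\|\barf(0)\|\le C\eb^2$, and $\barf$ has a unique root $\theta^*$, which satisfies $\|\theta^*\|\le C\eb^2$. Moreover, $V(\theta)=\Gamma(\theta-\theta^*)-\Gamma(0)$ is a Lyapunov function.
\end{lemma}

\begin{proof}
We first show that, for all $x,y\in\R^d$,
\begin{equation}\label{e:key}
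\|\barf(y+x)-\barf(y)+\Sigma_\xi\nabla\Gamma(x)\|\le C(\eb+\|y\|)\,\|x\| .
\end{equation}
In \eqref{e:barf} with $\theta=y$, the gradient is evaluated at $z=y+t\epsilon(y)\xi$, and $\|z\|\le C(\eb+\|y\|)$. With $\theta=y+x$ it is evaluated within $C\eb\|x\|$ of $z+x$. Since $\nabla\Gamma(0)=0$,
\[
\|\nabla\Gamma(z+x)-\nabla\Gamma(z)-\nabla\Gamma(x)\|
=\Bigl\|\int_0^1\bigl[\nabla^2\Gamma(z+rx)-\nabla^2\Gamma(rx)\bigr]x\,dr\Bigr\|
\le C\|z\|\,\|x\|,
\]
and \eqref{e:key} follows.

Next, $\|\nabla\Gamma(x)-Hx\|\le C\|x\|^2$. Using this in \eqref{e:barf} shows that $\barf(0)$ is within $C\eb^2$ of $-\frac12\epsilon(0)\E[\xi\xi^\T H\xi]$, which is zero because third moments vanish. Using it in \eqref{e:key} shows that the map $y\mapsto y+(\Sigma_\xi H)^{-1}\barf(y)$ is $C\eb$-Lipschitz on the ball $\{\|y\|\le\eb\}$. Its values on this ball therefore have norm at most $C\eb^2$. For small $\eb$ it is a contraction of the ball into itself, and its fixed point is a root $\theta^*$ with $\|\theta^*\|\le C\eb^2$.

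Finally, take $y=\theta^*$ in \eqref{e:key}. By \eqref{e:quad}, for small $\eb$ and all $x$,
\[
\nabla\Gamma(x)^\T\barf(\theta^*+x)
\le-c\|\nabla\Gamma(x)\|^2+C\eb\|x\|\,\|\nabla\Gamma(x)\|
\le-c\|x\|^2 .
\]
This excludes any other root, and together with \eqref{e:quad} it gives \eqref{e:V}.
\end{proof}

\subsection{The moment bound}

\begin{proposition}\label{t:moment}
If $V$ is a Lyapunov function, then $\E[V(\theta_n)^2]\le K\alpha_n^2$ for all $n$, and $V(\theta_n)\to0$ almost surely.
\end{proposition}

\begin{proof}
Write $V_n=V(\theta_n)$ and $w_n=\E[V_n^2]$, which is finite because each $\theta_n$ is a bounded random vector. In this proof $c$ is the constant in \eqref{e:V}. Fix $n\ge1$ and put
\[
x=\theta_{n-1},\qquad Y=V(x),\qquad a=\alpha_{n+1},\qquad D=a\sqrt{1+Y}.
\]
Since $a\le1$ and $\alpha_n\le2a$, Lemma~\ref{t:lip} and \eqref{e:V} give $\|\theta_k-x\|\le Ka(1+\|x\|)\le KD$ for $k=n,n+1$. Taylor's formula at $x$ then gives
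\[
\bigl|V_k-Y-\nabla V(x)^\T(\theta_k-x)\bigr|\le KD^2,\qquad k=n,\,n+1 .
\]
Also $\|\nabla V(x)\|^2\le KY$, by \eqref{e:desc}. Consequently,
\begin{align}
(V_k-Y)^2&\le K(YD^2+D^4),\qquad k=n,\,n+1,\label{e:t1}\\
V_{n+1}-V_n&\le a\,\nabla V(x)^\T f(x,\xi_{n+1})+KD^2 .\label{e:t2}
\end{align}
For \eqref{e:t2}, subtract the two expansions and replace $f(\theta_n,\xi_{n+1})$ by $f(x,\xi_{n+1})$, at a cost of at most $Ka\sqrt Y\,D\le KD^2$. Combining these bounds,
\begin{equation}\label{e:sq}
\begin{aligned}
V_{n+1}^2-V_n^2&=2Y(V_{n+1}-V_n)+(V_{n+1}-Y)^2-(V_n-Y)^2\\
&\le2aY\,\nabla V(x)^\T f(x,\xi_{n+1})+K(YD^2+D^4).
\end{aligned}
\end{equation}
Now $YD^2+D^4\le a^2Y+3a^2Y^2+2a^4$, and $a^2Y\le\eta aY^2+a^3/\eta$ for any $\eta>0$. So for all $n$ beyond a deterministic index, the error terms $K(YD^2+D^4)$ in \eqref{e:t1} and \eqref{e:sq} are at most $caY^2+Ka^3$.

By \eqref{e:ind}, the first term on the last line of \eqref{e:sq} has mean $2a\,\E[Y\nabla V(x)^\T\barf(x)]\le-2ca\,w_{n-1}$. Thus, for large $n$,
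\[
w_{n+1}\le w_n-ca\,w_{n-1}+Ka^3,
\qquad
w_n\le3w_{n-1}+Ka^3,
\]
where the second bound comes from $V_n^2\le2Y^2+2(V_n-Y)^2$ and \eqref{e:t1}. Eliminating $w_{n-1}$ gives \eqref{e:rec} with $\kappa=c/3$.

Since $0<\rho<1$, for large $n$ we also have $\kappa a\le1$ and $\alpha_n^2/a^2\le(1+1/n)^2\le1+\kappa a/2$. For such $n$, if $w_n\le B\alpha_n^2$ with $B\ge2K/\kappa$, then \eqref{e:rec} gives
\[
w_{n+1}\le Ba^2(1-\kappa a/2)+Ka^3\le B\alpha_{n+1}^2 .
\]
Taking $B$ large enough to start the induction proves the moment bound. Since $\rho>1/2$, it follows that $\E\sum_nV_n^2<\infty$, and so $V_n\to0$ almost surely.
\end{proof}

\subsection{Variance analysis}

Suppose now that (A4) holds and $\eb$ is small, and write $e_n=\theta_n-\theta^*$. Lemma~\ref{t:V2}, Proposition~\ref{t:moment} and \eqref{e:quad} give
\begin{equation}\label{e:rate}
e_n\to0\ \text{ almost surely},
\qquad
\|e_n\|_2^4\le\E\|e_n\|^4\le K\alpha_n^2 .
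\end{equation}
Let $\Delta_n^*=f(\theta^*,\xi_n)$. This sequence is bounded and stationary with zero mean, and terms two or more steps apart are independent. We use the following bound, obtained by expanding the square:
\begin{equation}\label{e:orth}
\Bigl\|\sum_nX_n\Bigr\|_2^2\le3\sum_n\|X_n\|_2^2
\qquad\text{if }\E[X_m^\T X_n]=0\text{ whenever }|m-n|\ge2 .
\end{equation}

\begin{lemma}\label{t:var}
The limit $\Sigma_\Delta=\lim_NN\Cov(\beta_N)$ exists and equals $\lim_NN^{-1}\Cov\bigl(\sum_{n=1}^N\Delta_n^*\bigr)$.
\end{lemma}

\begin{proof}
Let $g(\theta,\xi)=\barf(\theta)-f(\theta,\xi)+f(\theta^*,\xi)$. It is $K$-Lipschitz in $\theta$, vanishes at $\theta=\theta^*$, and has zero mean for each fixed $\theta$. By \eqref{e:SA}, for $n\ge1$,
\[
\barf(\theta_n)+\Delta_{n+1}^*
=\frac{e_{n+1}-e_n}{\alpha_{n+1}}
+\bigl[g(\theta_n,\xi_{n+1})-g(\theta_{n-1},\xi_{n+1})\bigr]
+g(\theta_{n-1},\xi_{n+1}).
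\]
We sum each of the three terms over $1\le n<N$ and apply \eqref{e:rate}. The first sum is
\[
\frac{e_N}{\alpha_N}-\frac{e_1}{\alpha_1}
-\sum_{n=1}^{N-1}\Bigl(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Bigr)e_n .
\]
Its $L_2$ norm is at most $KN^{\rho/2}$, since $0\le1/\alpha_{n+1}-1/\alpha_n\le n^{\rho-1}$. The second sum has norm at most $KN^{1-\rho}$, since $\|\theta_n-\theta_{n-1}\|_2\le K\alpha_n$. By \eqref{e:ind}, the bound \eqref{e:orth} applies to the third sum, so its squared norm is at most $K\sum_{n=1}^{N-1}\|e_{n-1}\|_2^2\le KN^{1-\rho}$. Adding the bounded term with $n=0$,
\[
\Bigl\|N\beta_N+\sum_{n=1}^N\Delta_n^*\Bigr\|_2\le K\bigl(N^{\rho/2}+N^{1-\rho}\bigr)=o(\sqrt N).
\]
The covariance of $N^{-1/2}\sum_{n=1}^N\Delta_n^*$ converges to
$\E[\Delta_1^*\Delta_1^{*\T}+\Delta_1^*\Delta_2^{*\T}+\Delta_2^*\Delta_1^{*\T}]$.
By the Cauchy--Schwarz inequality, the covariance of $\sqrt N\beta_N$ has the same limit.
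\end{proof}

\subsection{Proofs of the main results}\label{s:proofs}

\begin{proof}[Proof of Proposition~\ref{t:conv}]
For $V$ as in Lemma~\ref{t:V1}, Proposition~\ref{t:moment} gives $V(\theta_n)\to0$ almost surely. The first bound in \eqref{e:V} then gives \eqref{e:bdd} with $b_\Theta=\sqrt C$. Parts (i) and (ii) are Lemma~\ref{t:V2} and \eqref{e:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:cov}]
Let $\epsilon_*=\epsilon(\theta^*)$, so that $\eb\le\epsilon_*\le C\eb$. In \eqref{e:f} with $\theta=\theta^*$, the gradient is evaluated within $C\eb$ of $\topt=0$. Hence
\begin{equation}\label{e:split}
\Delta_n^*=-\frac{\Gamma(\theta^*)}{\epsilon_*}\,\xi_n+u(\xi_n),
\qquad \|u(\xi_n)\|\le C\eb,\qquad \E[u(\xi_n)]=0 .
\end{equation}

(i) Under (A3i), Lemma~\ref{t:var} gives $\trace\Sigma_\Delta=\|\Delta_1^*\|_2^2$. We must show that $\|\Delta_1^*\|_2\ge c|\Gamma(\theta^*)|/\eb$ for small $\eb$. If $\Gamma(0)\ne0$, this follows from \eqref{e:split} and the triangle inequality, because $\Gamma(\theta^*)\to\Gamma(0)$ as $\eb\to0$.

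If $\Gamma(0)=0$, choose $r>0$ with $\Prob(\|\xi_1\|\ge2r)>0$. For small $\eb$ we have $\|\theta^*\|\le r\epsilon_*$. On the event $\{\|\xi_1\|\ge2r\}$, \eqref{e:quad} then gives
$\|\Delta_1^*\|=\|\xi_1\|\,\Gamma(\theta^*+\epsilon_*\xi_1)/\epsilon_*\ge c\eb$.
So $\|\Delta_1^*\|_2\ge c\eb$, while $|\Gamma(\theta^*)|/\eb\le C\eb^3$.

(ii) Under (A3ii), the sums $\sum_{n=1}^N\xi_n=\varsigma(W_N-W_0)$ are uniformly bounded. By Lemma~\ref{t:var}, \eqref{e:split} and \eqref{e:orth},
\[
\trace\Sigma_\Delta=\lim_{N\to\infty}\frac1N\Bigl\|\sum_{n=1}^Nu(\xi_n)\Bigr\|_2^2
\le3\|u(\xi_1)\|_2^2\le C\eb^2 .\qedhere
\]
\end{proof}

\begin{remark}
In \eqref{e:bdd} the initial condition is fixed first, as in the introduction of \cite{LM25} and in \cite[Thm.~1]{LM26}. The wording of \cite[Prop.~2.1]{LM25} could also be read as asking for a single null set for all $\theta_0$. This is true as well, by a perturbed Lyapunov function in the style of \cite{KY}.

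Let $G=1+\Gamma-\inf\Gamma$, which is comparable to $(1+\|\theta\|)^2$. Regard $\zeta_n=(\xi_n,\ \xi_n\xi_n^\T-\Sigma_\xi)$ and $q=-(\Gamma\nabla\Gamma/\epsilon,\ \nabla\Gamma\nabla\Gamma^\T)$ as vectors in $\R^{d+d^2}$. Since $\Gamma/\epsilon$ and $\nabla\Gamma$ are Lipschitz, $\|q\|\le KG$ and $\|\partial q\|\le K\sqrt G$. For small $\eb$, \eqref{e:f} and (A2) give
\[
\nabla G(\theta)^\T f(\theta,\xi_n)\le q(\theta)^\T\zeta_n-cG(\theta)+C .
\]
The series $\sum\alpha_n\zeta_n$ converges almost surely, because its odd and even parts have independent zero-mean terms with summable variances. This event does not involve $\theta_0$. On it, let $t_n=\sum_{k>n}\alpha_k\zeta_k\to0$ and $U_n=G(\theta_n)+q(\theta_n)^\T t_n=(1+o(1))G(\theta_n)$. By Taylor's formula, for large $n$,
\[
U_{n+1}-U_n\le\alpha_{n+1}\Bigl[C-\bigl(c-K\alpha_{n+1}-K\|t_{n+1}\|\bigr)G(\theta_n)\Bigr]
\le\alpha_{n+1}\bigl[C-\tfrac c2U_n\bigr].
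\]
Since $\sum\alpha_n=\infty$, it follows that $\limsup_nG(\theta_n)\le2C/c$ on this event, for every $\theta_0$.
\end{remark}

\end{document}
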